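\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[2]

\title{Three rounds of labels for simultaneous model\\ and sample selection in the regression problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each linear regression model has its own best importance sampling scheme, and a sample suited to one model may be of little use for another. We ask whether the best pair of model and scheme can be matched using only the labels needed for a single scheme. When the noise is Gaussian and measurements can be repeated, we show that it can, for every finite collection of models and every regression function. Three rounds of sampling give an oracle inequality with leading constant $1+\gamma$ and a remainder that is polylogarithmic in the numbers of models and design points. Two rounds are not enough. For models of dimension at most $d$, each with variance at most $\sigma^2V/N$ under its own best scheme, the minimax errors with $N$ labels in one, two and three rounds are $\sigma^2/N$ times $d$, $V+d^{1/4}V^{1/2}$ and $V$, up to logarithmic factors.
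\end{abstract}

\section{Introduction}

Suppose that asking for a label at one of the points $t_1,\dots,t_n$ returns
\begin{equation}\label{eq:model}
y=x_0(t_i)+\varepsilon ,
\end{equation}
where $x_0$ is unknown and $\varepsilon$ is a centred error of variance $\sigma^2$. We can afford $N$ labels, and we wish to estimate $x_0$ with the help of linear models $S_1,\dots,S_M$, none of which need contain it.

For a single model it is known where to spend the labels. The variance of importance weighted least squares is smallest when the sampling density is proportional to the square root of the leverage function \citep{Wiens,Sugiyama}; see \citet{Adcock} for a treatment with repeated measurements and \citet{Sabato} for an unknown noise profile. We write this smallest variance as $\sigma^2V_m/N$. The constant $V_m$ can be far smaller than the dimension $d_m$, which is what passive sampling pays.

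With several models there is a circularity: the scheme depends on the model, and choosing the model takes labels \citep{SR}. \citet[Section 2.5]{FL} select a scheme for each model, compare the fitted models by a penalized criterion, and state a bound in terms of the best pair of model and scheme. Each model is fitted on its own sample, however, so the labels required are the union of $M$ samples. This leads to the question studied here. \emph{Can the best pair be matched for the price of one sample, and how many rounds of sampling does this take?}

We show that three rounds suffice, provided the noise is Gaussian and a point may be labelled more than once. If $x_m$ is the projection of $x_0$ on $S_m$, then with $N$ labels in all we obtain, with high probability,
\begin{equation}\label{eq:intro}
\|\hat x-x_0\|^2\le(1+\gamma)\min_m\Big\{\|x_0-x_m\|^2+\frac{\sigma^2V_m}{N}\Big\}+C_\gamma\frac{\sigma^2\log^4(eMn)}{N}.
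\end{equation}
No relation between the models is assumed. The bound is proved first for $N$ at least of order $n$ (Theorem \ref{thm:main}), and then for arbitrarily large $n$ under boundedness conditions like those of \citet{FL} (Corollary \ref{cor:pool}).

We also determine what is lost with fewer rounds (Theorem \ref{thm:rounds}). Over collections with $d_m\le d$ and $V_m\le V$, the minimax error in units of $\sigma^2/N$ is, up to logarithmic factors,
\[
\begin{array}{c|c|c}
\text{one round}&\text{two rounds}&\text{three or more rounds}\\ \hline
d&V+d^{1/4}V^{1/2}\rule{0pt}{2.6ex}&V
\end{array}
\]
Thus a batch procedure may keep none of the benefit of active learning. A pilot sample followed by a main sample may still lose a power of the dimension, however the two are designed.

The closest earlier results concern more special situations. Oracle inequalities for a given design \citep{BM} have $d_m$ in place of $V_m$. \citet{SR} and \citet{Ali} propose methods for the joint problem and assess them empirically. \citet{Biswas} obtain sequential designs that are asymptotically optimal for a fixed true model in a nested family, and \citet{Zhu} treat nested models in best arm identification. Nearest in spirit is the work of \citet{Maiti}, also on best arm identification. They obtain a polynomial gain from adaptivity on a set made of separate blocks, by first estimating the norm of the parameter on each block. In our problem the models overlap arbitrarily, so that the unknown coefficients of one model can conceal the region that matters for another. This is what makes the third round necessary.

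Two of our tools are adapted from elsewhere. The first estimates distances at a rate free of the dimension. It is a version of the precision sampling of \citet{AKO}, and the corresponding fact for testing was found by \citet{Chen}. The second is the multiplicative update used in covering problems \citep{LN,Alon}. We use it to build one scheme that dominates the \emph{square root} of the scheme of each model, outside a set that carries almost none of the residual. Such a scheme is too poor for fitting the models, but it is good enough for comparing them.

Section \ref{sec:prelim} sets out the problem and the tools. Section \ref{sec:iter} contains the procedure and the main results. All proofs are in Section \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions and notation}

Let $T=\{t_1,\dots,t_n\}$ carry a probability measure $\mu$ with weights $\mu_i>0$. Integrals, the norm $\|\cdot\|$ and the scalar product are taken with respect to $\mu$. For $\mu_i=q(t_i)/n$ this is the norm $\|\cdot\|_{n,q}$ of \citet{FL}. For an operator, $\|\cdot\|$ is the spectral norm. We assume throughout:
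\begin{description}
\item[GN] The errors in \eqref{eq:model} are $\mathcal N(0,\sigma^2)$ with $\sigma$ known.
\item[RM] A point may be labelled several times. Each label has an independent error and counts towards the budget.
\end{description}

A \emph{$J$-round procedure with $N$ labels} chooses, in each of $J$ rounds, how many labels to take at each point. The choice may depend on the labels of earlier rounds and on an independent random seed. The total number of labels never exceeds $N$.

Fix $\gamma\in(0,1/2]$ and $\delta\in(0,1)$, and set
\[
L=\log\frac{eMn}{\gamma\delta}.
\]
\emph{With high probability} means with probability at least $1-e^{-10L}$. No proof uses more than $100ML$ such events, and $100MLe^{-10L}\le\delta$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Except in the statements of the main results, we divide the labels by $\sigma$ and so take $\sigma=1$.

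\subsection{Sampling schemes and the oracle}\label{sec:oracle}

Each $S_m$ is a linear space of functions on $T$, with dimension $d_m\ge1$ and orthogonal projector $P_m$. Set
\[
x_m=P_mx_0,\qquad b_m=\|x_0-x_m\|^2,\qquad k_m=\sum_{j=1}^{d_m}\phi_j^2,
\]
where $\{\phi_j\}$ is any orthonormal basis of $S_m$. The leverage function $k_m$ satisfies $\int k_m=d_m$.

An \emph{observation with intensity} $a:T\to(0,\infty)$ is a random function $Y=x_0+e$, where the $e(t_i)$ are independent and $\mathcal N(0,1/(\mu_ia(t_i)))$. Its \emph{mass} is $\int a$. If $\mu_ia(t_i)$ is an integer, $Y(t_i)$ is just the average of that many labels.

In general, independent observations with intensities $a_1,\dots,a_s$ can be obtained in one round from at most $n+\sum_j\int a_j$ labels. To do so, average $\lceil\mu_i\sum_ja_j(t_i)\rceil$ labels at $t_i$, and add Gaussian noise to bring the variance up to $1/(\mu_i\sum_ja_j(t_i))$. The result has the law of the precision weighted mean of the $s$ required values. That mean is a sufficient statistic, so the values can be drawn from their conditional law given it.

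Let $p$ be a positive probability density and let $Y$ have intensity $Np$. Then $P_mY$ is the least squares estimator with importance weights $1/p$, and
\[
\E\|P_mY-x_0\|^2=b_m+\frac1N\int\frac{k_m}{p}.
\]
The last term is the deterministic counterpart of the trace that \citet{FL} minimize over sampling schemes. By the Cauchy--Schwarz inequality, the infimum of the integral and the density attaining it are
\[
V_m=\Big(\int\sqrt{k_m}\Big)^2\le d_m,\qquad p_m=\sqrt{k_m/V_m},
\]
with the convention $0/0=0$. An oracle that knows $x_0$ and picks both the model and the scheme therefore has risk
\[
R=\min_mR_m,\qquad R_m=b_m+V_m/N .
\]

\begin{ex}\label{ex:window}
Let $\mu$ be uniform and let $S_m$ consist of the functions supported on a given set of $d$ points. Then $k_m=n$ on this set and $V_m=d^2/n$. Active sampling reduces the variance by the factor $n/d$, provided one knows which set to sample.
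\end{ex}

\subsection{Estimating distances from repeated labels}

A random and very uneven allocation of labels measures the distance from $x_0$ to a given function at the parametric rate.

\begin{lema}\label{lem:pilot}
For every $\Lambda>0$ there is a family of observations of total mass at most $\Lambda$, with random intensities drawn before any label is seen, that has the following property. For any fixed $z:T\to\mathbb R$ and $h:T\to[0,1]$, it yields an estimate $\hat D\ge0$ such that, with high probability,
\[
\big|\hat D-\|h(x_0-z)\|\big|\le C\sqrt{L^3/\Lambda}.
\]
\end{lema}

We call such a family a \emph{probe of mass $\Lambda$}. Its intensities do not depend on $z$ or $h$. Several probes can therefore be collected in a single round and consulted one after another, each on questions determined by the previous ones.

\subsection{Combining the sampling schemes}

Let $v$ be an unknown function, which will be a residual. In this subsection $p_1,\dots,p_M$ may be any nonnegative functions with $\int p_m\le1$. Fix a function $\xi_0\ge1$, an exponent $\beta\in\{1,2\}$, and numbers $\theta,\eta>0$ and $W\ge1$. To positive weights $w_1,\dots,w_M$ we associate
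\[
\xi=\xi_0+\sum_mw_mp_m,\qquad B_m=\{p_m>\xi^\beta\},\qquad A_m=T\setminus B_m .
\]
Thus $B_m$ is the region where $\xi$ serves model $m$ badly.

The \emph{doubling rule} starts from $w_m=1/M$ and makes $s=\lceil\log_2(MW)\rceil+2$ steps. At each step it receives estimates $\hat D_m$ of $\|\one_{B_m}v\|$ for the current sets, and doubles all the weights $w_m$ for which $\hat D_m>\theta+\eta$.

\begin{lema}\label{lem:double}
Suppose that $\int v^2\xi_0^{1-\beta}\le W\theta^2$ and that all the estimates have error at most $\eta$. Then, after the last step,
\[
\int\xi\le\int\xi_0+1+sW,\qquad \|\one_{B_m}v\|\le\theta+2\eta\quad\text{for all }m .
\]
\end{lema}

\subsection{A criterion for model selection}

Let $z$ be a preliminary estimate of $x_0$ and $Y$ an observation with intensity $a$. Given sets $B_m$ with complements $A_m$, define
\begin{equation}\label{eq:Q}
Q_m=\big\|(I-P_m)(\one_{A_m}Y+\one_{B_m}z)\big\|^2+\|\one_{B_m}(Y-z)\|^2+\int_{A_m}\frac{k_m}{a}.
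\end{equation}
On $B_m$ the model is fitted to $z$ rather than to the data. The middle term ensures that the total noise energy enters every $Q_m$ in the same way. For $B_m=\emptyset$ we recover Mallows' estimate of the bias, up to a term common to all models.

\begin{lema}\label{lem:crit}
Let $z$ and the sets $B_m$ be fixed, and suppose that $a\ge\lambda$ for a constant $\lambda>0$. For each $m$, with high probability,
\[
\big|Q_m-\|Y-x_0\|^2-b_m\big|\le\gamma b_m+\frac C\gamma\Big(\|\one_{B_m}(x_0-z)\|^2+\frac L\lambda\Big)+C\Big(L\int_{A_m}\frac{k_m}{a^2}\Big)^{1/2}.
\]
\end{lema}

Fitting a model involves $\int k_m/a$, whereas assessing it involves only $\int k_m/a^2$. This is the reason for allowing $\beta=2$ above.

\section{Iterative procedure: choosing the model and its scheme}\label{sec:iter}

\subsection{An oracle inequality in three rounds}

Set $W=\gamma^{-3}$ and $s=\lceil\log_2(MW)\rceil+2$. By Lemma \ref{lem:pilot}, a probe of mass $\gamma N/(2s+2)$ has error at most $\eta=C_1L^2/\sqrt{\gamma N}$ with high probability, where $C_1$ is an absolute constant. The three rounds are the following.

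\begin{enumerate}
\item \emph{Locating the residual.} Collect an observation $Y_1$ with constant intensity $\gamma N/2$, and $s+1$ probes of mass $\gamma N/(2s+2)$, all independent.
\begin{itemize}
\item From the first probe, compute estimates $\hat F_m$ of
\[
F_m=\big\|(1+p_m)^{-1/2}(x_0-P_mY_1)\big\|.
\]
Let $m_0$ minimize $\hat F_m$. Set $z=P_{m_0}Y_1$ and $\hat F=\hat F_{m_0}+\eta$.
\item Run the doubling rule with $v=x_0-z$, $\beta=2$, $\xi_0=1+p_{m_0}$ and $\theta=\gamma^{3/2}\hat F$, using a new probe at each step. Keep the final $\xi$ and $B_m$.
\end{itemize}
\item \emph{Choosing the model.} Collect $Y_2$ with intensity $\gamma N\xi/\int\xi$ and compute \eqref{eq:Q} from it. Let $\hat m$ minimize $Q_m+V_m/N$.
\item \emph{Fitting the model.} Collect $Y_3$ with intensity $N(p_{\hat m}+\gamma)$ and return $\hat x=P_{\hat m}Y_3$.
\end{enumerate}

This uses at most $(1+3\gamma)N+3n$ labels. After adjusting $N$ and $\gamma$ we obtain the main result.

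\begin{thm}\label{thm:main}
Assume [GN] and [RM], and let $N\ge Cn/\gamma$. For any models $S_1,\dots,S_M$ there is a three-round procedure with $N$ labels, returning $\hat x\in\bigcup_mS_m$, such that for every $x_0$, with probability at least $1-\delta$,
\[
\|\hat x-x_0\|^2\le(1+\gamma)\min_m\Big\{\|x_0-x_m\|^2+\frac{\sigma^2V_m}{N}\Big\}+\frac{C\sigma^2L^4}{\gamma^9N}.
\]
\end{thm}

\begin{rem}
The minimum is in effect taken over all models and all sampling densities. The remainder involves neither the dimensions, nor a lower bound on the sampling densities, nor a bound on $x_0$. Letting $\gamma\to0$ slowly gives error $1+o(1)$ times the oracle risk whenever that risk is large compared with $\sigma^2\log^4(eMn/\delta)/N$. We have not tried to optimize the powers of $L$ and $\gamma$.
\end{rem}

\begin{rem}
As in \citet{FL}, the oracle ranges over importance weighted estimators. Our assumptions on the labels are stronger than theirs, which allow non-Gaussian noise and use each design point at most once. The probes depend on [RM], and we make no claim without it.
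\end{rem}

\subsection{Sample size and large designs}

The condition $N\ge Cn/\gamma$ serves only to visit every point. It can be removed when the leverage functions and the approximation errors are bounded.
\begin{description}
\item[BD] For all $m$, $k_m\le K$ and $|x_0-x_m|\le H$ on $T$.
\end{description}

\begin{cor}\label{cor:pool}
Assume [GN], [RM] and [BD]. Set $L'=\log(eMN/(\gamma\delta))$ and let $N\ge CKL'/\gamma^3$. Whatever the value of $n$, there is a three-round procedure with $N$ labels, not depending on $H$, such that with probability at least $1-\delta$,
\[
\|\hat x-x_0\|^2\le(1+\gamma)\min_m\Big\{\|x_0-x_m\|^2+\frac{\sigma^2V_m}{N}\Big\}+\frac{C\sigma^2L'^4}{\gamma^9N}+\frac{CH^2L'}{\gamma^2N}.
\]
\end{cor}

\subsection{The number of rounds}

For integers $1\le V\le d$, say that a collection is \emph{of type $(d,V)$} if $d_m\le d$ and $V_m\le V$ for all $m$. Set
\[
\rho_1=d,\qquad\rho_2=V+d^{1/4}V^{1/2},\qquad\rho_J=V\quad(J\ge3).
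\]
In the next theorem $L$ is defined with $\gamma=1/2$.

\begin{thm}\label{thm:rounds}
Assume [GN] and [RM], and let $J\ge1$.
\begin{enumerate}
\item[(a)] For every collection of type $(d,V)$ and every $N\ge Cn$, there is a $J$-round procedure with $N$ labels such that for every $x_0$, with probability at least $1-\delta$,
\[
\|\hat x-x_0\|^2\le C\min_m\|x_0-x_m\|^2+CL^4\,\frac{\sigma^2\rho_J}{N}.
\]
\item[(b)] There is a collection of type $(d,V)$, with $\mu$ uniform, $n\le Cd^2$ and $M\le Cd$, for which the following holds. For every $N$ and every $J$-round procedure with $N$ labels, there is an $x_0\in\bigcup_mS_m$ such that, with probability at least $1/2$,
\[
\|\hat x-x_0\|^2\ge\frac{c}{\log^{1/4}(ed)}\,\frac{\sigma^2\rho_J}{N}.
\]
The logarithm can be omitted when $J\ne2$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (b) applies to arbitrary estimators. Taking $V=1$ shows that no two-round procedure satisfies \eqref{eq:intro}, even if the right side is multiplied by a power of $\log(eMn)$. Up to logarithmic factors, two rounds attain the rate $V$ over collections of type $(d,V)$ exactly when $V\ge\sqrt d$.
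\end{rem}

\section{Appendix}\label{sec:app}

We begin with some standard facts. For $A,D,\eta\ge0$,
\begin{equation}\label{eq:root}
|A^2-D^2|\le\eta D+\eta^2\quad\Longrightarrow\quad|A-D|\le2\eta,
\end{equation}
because $A+D\ge\max(D,|A-D|)$. Let $g$ be a centred Gaussian element of $L^2(\mu)$ with covariance operator $\Sigma$, and let $f$ be fixed. By the Gaussian tail bound and Lemma 1 of \citet{LM}, with high probability,
\begin{equation}\label{eq:gauss}
|\langle f,g\rangle|\le C\|f\|\sqrt{L\|\Sigma\|},\qquad
\big|\|g\|^2-\tr\Sigma\big|\le C\sqrt{L\tr\Sigma^2}+CL\|\Sigma\| .
\end{equation}
Since $\tr\Sigma^2\le\|\Sigma\|\tr\Sigma$, these bounds and \eqref{eq:root} give
\begin{equation}\label{eq:norm}
\big|\|f+g\|-(\|f\|^2+\tr\Sigma)^{1/2}\big|\le C\sqrt{L\|\Sigma\|}.
\end{equation}

The covariance operator of the noise $e$ of an observation with intensity $a$ is multiplication by $1/a$. For $A\subset T$, the covariance $\Sigma=P_m(\one_A/a)P_m$ of $P_m\one_Ae$ therefore satisfies
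\begin{equation}\label{eq:cov}
\tr\Sigma=\int_A\frac{k_m}{a},\qquad\tr\Sigma^2\le\int_A\frac{k_m}{a^2},\qquad\|\Sigma\|\le\max\frac1a .
\end{equation}
If $a$ is constant and $0\le h\le1$, the covariance $\Sigma$ of $hP_me$ satisfies
\begin{equation}\label{eq:cov2}
\tr\Sigma=\frac1a\int h^2k_m,\qquad\|\Sigma\|\le\frac1a .
\end{equation}
Whenever we apply these bounds or the lemmas to an observation or a probe, we condition on everything consulted before it.

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Set $\ell=\log(100n)$ and $\tau=\sqrt{2\log(600n)}$, and let $\lambda>0$. We first describe a single trial. Draw independent uniform variables $u_1,\dots,u_n$ on $(0,1)$. Take three independent observations, with intensities $\lambda$, $\lambda$ and $t_i\mapsto\lambda/u_i$. Their total mass is $\lambda(2+\sum_i\mu_i/u_i)$.

With probability at least $0.99$ we have $u_i\ge\mu_i/100$ for all $i$. Moreover
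\[
\E\sum_i\frac{\mu_i}{u_i}\one_{\{u_i\ge\mu_i/100\}}=\sum_i\mu_i\log\frac{100}{\mu_i}\le\ell .
\]
By Markov's inequality, the mass exceeds $102\lambda\ell$ with probability at most $0.02$. In that case the trial is abandoned, takes no labels and returns $0$. We analyse the trial as if it were never abandoned, and add $0.02$ to its failure probability at the end.

Put $\vartheta_i=\sqrt{\lambda\mu_i}\,(x_0-z)(t_i)$. After subtracting $z$ and rescaling, the three observations at $t_i$ become
\[
Z_i=\vartheta_i+g_i,\qquad Z_i'=\vartheta_i+g_i',\qquad Z_i''=\vartheta_i+\sqrt{u_i}\,g_i'',
\]
where the $g_i,g_i',g_i''$ are independent standard Gaussian variables, independent of the $u_i$. All $3n$ of them lie in $[-\tau,\tau]$ with probability at least $0.99$. Condition on this event. They are then independent copies of a symmetric truncated Gaussian variable $g$. Set $\nu=\E g^2$ and $\alpha=\E(4\tau-g)^{-2}\ge1/(25\tau^2)$, and define
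\[
X_i=\begin{cases}
Z_i'^2-\nu&\text{if }|Z_i|>2\tau,\\
\alpha^{-1}\one_{\{|Z_i''|>4\tau\sqrt{u_i}\}}&\text{if }|Z_i|\le2\tau .
\end{cases}
\]

We claim that, given $Z_i$, the variable $X_i$ has mean $\vartheta_i^2$ and variance at most $25\tau^2\vartheta_i^2$. In the first case $|\vartheta_i|>\tau\ge1$. The mean is $\vartheta_i^2$ and the variance is at most $4\vartheta_i^2+3\le7\vartheta_i^2$. In the second case $|\vartheta_i|\le3\tau$, and by symmetry we may take $\vartheta_i\ge0$. Since $Z_i''\ge-\tau\sqrt{u_i}$, the indicator equals one exactly when
\[
u_i<\vartheta_i^2/(4\tau-g_i'')^2 .
\]
The right side is at most $1$, so this event has probability $\alpha\vartheta_i^2$. The mean is again $\vartheta_i^2$, and the variance is at most $\vartheta_i^2/\alpha$. This proves the claim.

Let $D=\|h(x_0-z)\|$. The $X_i$ are independent, so $X=\lambda^{-1}\sum_ih(t_i)^2X_i$ has mean $D^2$ and variance at most $25\tau^2D^2/\lambda$. By Chebyshev's inequality, with probability at least $0.99$ we have $|X-D^2|\le50\tau D/\sqrt\lambda$, and hence
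\[
\big|\sqrt{X_+}-D\big|\le50\tau/\sqrt\lambda .
\]
The trial returns $\sqrt{X_+}$. Unconditionally, it achieves this accuracy with probability at least $0.96$.

Now make $r=\lceil CL\rceil$ independent trials with $\lambda=\Lambda/(102r\ell)$, and let $\hat D$ be the median of the results. By Hoeffding's inequality, more than half of the trials succeed with high probability. The error is then at most $C\tau\sqrt{r\ell/\Lambda}\le C\sqrt{L^3/\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:double}]
For any weights we have, pointwise,
\[
\sum_mw_m\one_{B_m}\le\sum_m\frac{w_mp_m}{\xi^\beta}\le\xi^{1-\beta}\le\xi_0^{1-\beta}.
\]
Let $\mathcal D$ be the set of indices doubled at a given step. Each $m\in\mathcal D$ has $\|\one_{B_m}v\|>\theta$. With the weights and sets as they stand before that step,
\begin{equation}\label{eq:incr}
\sum_{m\in\mathcal D}w_m\le\frac1{\theta^2}\sum_mw_m\|\one_{B_m}v\|^2\le\frac1{\theta^2}\int v^2\xi_0^{1-\beta}\le W .
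\end{equation}
The total weight thus grows by at most $W$ per step, which gives the first assertion.

A weight doubled at every step would equal $2^{s-1}/M>W$ just before the last one, contradicting \eqref{eq:incr}. So for each $m$ there is a step at which $\hat D_m\le\theta+\eta$, and hence $\|\one_{B_m}v\|\le\theta+2\eta$. Since $\xi$ only increases, $B_m$ only shrinks, and the bound still holds at the end.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
We drop the index $m$. Put $v=x_0-z$, $e=Y-x_0$, $D=\|\one_Bv\|$ and $r=(I-P)(x_0-\one_Bv)$. Since $\one_AY+\one_Bz=x_0-\one_Bv+\one_Ae$, expanding the squares in \eqref{eq:Q} gives
\[
Q-\|e\|^2=\|r\|^2+D^2+2\langle\one_Ar+\one_Bv,e\rangle-\Big(\|P\one_Ae\|^2-\int_A\frac ka\Big).
\]
We have $\big|\|r\|-\sqrt b\big|\le D$. Therefore
\[
\big|\|r\|^2+D^2-b\big|\le2D\sqrt b+2D^2,\qquad\|\one_Ar+\one_Bv\|\le\sqrt b+2D .
\]
By \eqref{eq:gauss} and \eqref{eq:cov}, with high probability $\big|Q-\|e\|^2-b\big|$ is at most
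\[
2D\sqrt b+2D^2+C(\sqrt b+2D)\sqrt{\frac L\lambda}+C\Big(L\int_A\frac k{a^2}\Big)^{1/2}+\frac{CL}\lambda .
\]
The result follows from the inequality between the arithmetic and geometric means.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We analyse the procedure as stated, and adjust the parameters at the end. Let $m^*$ minimize $R_m$ and set $\Delta=L^4/(\gamma^9N)$. Note that $s\le8L$. We work on the intersection of the high probability events used below.

\emph{First round.} Apply \eqref{eq:norm} and \eqref{eq:cov2} with $h=(1+p_{m^*})^{-1/2}$. Since $\int h^2k_{m^*}\le V_{m^*}$,
\[
F_{m^*}\le\sqrt{b_{m^*}}+\sqrt{\frac{2V_{m^*}}{\gamma N}}+C\sqrt{\frac L{\gamma N}} .
\]
The accuracy of the first probe gives $F_{m_0}\le\hat F\le F_{m^*}+2\eta$. In particular $\hat F^2\le C(R/\gamma+\eta^2)$, and
\[
\int\frac{v^2}{\xi_0}=F_{m_0}^2\le\hat F^2=W\theta^2 .
\]
Each later probe is independent of $z$ and of the sets about which it is consulted, so all the estimates in the doubling rule have error at most $\eta$. Lemma \ref{lem:double} yields
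\begin{equation}\label{eq:round1}
\int\xi\le\frac{CL}{\gamma^3},\qquad\|\one_{B_m}v\|^2\le C(\gamma^2R+\eta^2)\quad\text{for all }m .
\end{equation}

\emph{Second round.} The intensity is $a=\lambda\xi\ge\lambda$, where $\lambda=\gamma N/\int\xi\ge c\gamma^4N/L$. On $A_m$ we have $\xi^2\ge p_m$, so $\int_{A_m}k_m/a^2\le V_m/\lambda^2$. The last term in Lemma \ref{lem:crit} is therefore at most
\[
\frac{C\sqrt{LV_m}}{\lambda}\le\frac{\gamma V_m}N+\frac{CLN}{\gamma\lambda^2}\le\frac{\gamma V_m}N+C\Delta .
\]
Both $\eta^2/\gamma$ and $L/(\gamma\lambda)$ are at most $C\Delta$. Lemma \ref{lem:crit} and \eqref{eq:round1} now give, for all $m$,
\[
\Big|Q_m+\frac{V_m}N-\|Y_2-x_0\|^2-R_m\Big|\le\gamma R_m+C\gamma R+C\Delta .
\]
The term $\|Y_2-x_0\|^2$ does not depend on $m$. Comparing $\hat m$ with $m^*$, we get
\[
R_{\hat m}\le(1+C\gamma)R+C\Delta .
\]

\emph{Third round.} By \eqref{eq:norm} and \eqref{eq:cov}, $\|\hat x-x_{\hat m}\|\le\sqrt{V_{\hat m}/N}+C\sqrt{L/(\gamma N)}$. Hence
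\[
\|\hat x-x_0\|^2=b_{\hat m}+\|\hat x-x_{\hat m}\|^2\le(1+\gamma)R_{\hat m}+\frac{CL}{\gamma^2N}\le(1+C\gamma)R+C\Delta .
\]

Finally, run the procedure with $\gamma'=c\gamma$ and $N'=N/(1+6\gamma')$ in place of $\gamma$ and $N$. The hypothesis on $N$ ensures that $n\le\gamma'N'$, so at most $N$ labels are used. This change multiplies $R$ by at most $1+6\gamma'$ and $\Delta$ by at most a constant. For $c$ small enough the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pool}]
We may assume that $H>0$. Draw $n'=\lfloor c\gamma N\rfloor$ points independently from $\mu$, which takes no labels, and let $\mu'$ be their empirical measure. We write $\|\cdot\|'$, $b_m'$, $k_m'$ and $V_m'$ for the quantities defined by $\mu'$. Set $K'=c'\gamma^2n'/L'$ with $c'$ small. The hypothesis on $N$ gives $K'\ge K$.

For each $m$, take an orthonormal basis of $S_m$ and form the vector
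\[
\psi=\Big(\phi_1,\dots,\phi_{d_m},\frac{x_0-x_m}{(b_m+H^2/K')^{1/2}}\Big).
\]
Its squared Euclidean length is at most $2K'$ everywhere, and $\|\int\psi\psi^t\,d\mu\|\le1$. Under these two conditions the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp} gives
\[
\mathbb P\Big(\Big\|\int\psi\psi^t\,d\mu'-\int\psi\psi^t\,d\mu\Big\|>\gamma\Big)\le2(d_m+1)e^{-cn'\gamma^2/K'}.
\]
By Hoeffding's inequality, $\int\sqrt{k_m}\,d\mu'>\sqrt{V_m}+\gamma$ with probability at most $e^{-2n'\gamma^2/K}$. As $d_m\le K\le N$, for $c'$ small none of these $2M$ events occurs, with probability at least $1-\delta/2$. We work on that event.

For $x\in S_m$, the function $x-x_0$ is a linear combination of the coordinates of $\psi$, and the squares of its coefficients sum to $\|x-x_0\|^2+H^2/K'$. Therefore
\begin{equation}\label{eq:transfer}
\big|\|x-x_0\|'^2-\|x-x_0\|^2\big|\le\gamma\big(\|x-x_0\|^2+H^2/K'\big).
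\end{equation}
Likewise $\|x\|'^2\ge(1-\gamma)\|x\|^2$ on $S_m$. So an element of $S_m$ is determined by its values on the support of $\mu'$, and $k_m'\le k_m/(1-\gamma)$ there. It follows that
\[
b_m'\le(1+\gamma)b_m+\gamma H^2/K',\qquad V_m'\le(1+C\gamma)V_m+C\gamma .
\]
Apply Theorem \ref{thm:main} to $\mu'$ with confidence parameter $\delta/2$, and return to $\mu$ by \eqref{eq:transfer}. Since $\gamma H^2/K'\le CH^2L'/(\gamma^2N)$, this gives the stated bound with $1+C\gamma$ in place of $1+\gamma$. It remains to divide $\gamma$ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}(a)]
For $J\ge3$ use Theorem \ref{thm:main}. For $J\le2$ it suffices to give a procedure of total mass $CN$, since $N$ can then be divided by a constant. We may assume that $d\le n$. Write $b=\min_mb_m$.

\emph{One round.} Take $Y_0$ with constant intensity $N$, and let $m_0$ minimize the criterion \eqref{eq:Q} with all the $B_m$ empty. Lemma \ref{lem:crit} with $\gamma=1/2$ gives
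\begin{equation}\label{eq:mallows}
b_{m_0}\le3b+CL\sqrt d/N .
\end{equation}
By \eqref{eq:norm}, $\|P_m(Y_0-x_0)\|^2\le C(d+L)/N$ for all $m$. So $P_{m_0}Y_0$ satisfies the bound for $J=1$.

\emph{Two rounds.} Write $\rho=\rho_2$ and $\kappa=\rho/V\ge1$, so that
\begin{equation}\label{eq:kr}
\sqrt d\le\rho^2/V=\kappa\rho .
\end{equation}
For the rest of this proof we redefine $p_m=\sqrt{k_m/V}$. Then $\int p_m\le1$ and $\int k_m/p_m\le V$. Set $W=\kappa$ and $s=\lceil\log_2(M\kappa)\rceil+2\le8L$.

In the first round collect $Y_0$ as above, observations $Y_1,\dots,Y_s$ with constant intensity $N/s$, and $s$ probes of mass $N/s$. Let $\eta_0=C_2L^2/\sqrt N$, with $C_2$ a large constant. Choose $m_0$ from $Y_0$ as above. Then run the doubling rule with
\[
v=x_0-x_{m_0},\qquad\beta=1,\qquad\xi_0=1+\kappa p_{m_0},\qquad\theta=\eta=8\eta_0\sqrt\rho .
\]

The function $x_{m_0}$ is unknown, so we must explain how to estimate $D=\|\one_{B_m}v\|$ at step $j$. Write $x_0-P_{m_0}Y_j=v-g$. By \eqref{eq:cov2}, the covariance of $\one_{B_m}g$ has norm at most $s/N$, and its trace is the known quantity
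\[
\nu=\frac sN\int_{B_m}k_{m_0}.
\]
On $B_m$ we have $p_m>\kappa p_{m_0}$, that is, $k_{m_0}<k_m/\kappa^2$. By \eqref{eq:kr}, $\nu\le sd/(N\kappa^2)\le\eta_0^2\rho^2$.

Let $Z$ be the estimate of $\|\one_{B_m}(x_0-P_{m_0}Y_j)\|$ given by the $j$th probe. For $C_2$ large, Lemma \ref{lem:pilot} and \eqref{eq:norm} give $|Z-(D^2+\nu)^{1/2}|\le2\eta_0$. Hence
\[
|Z^2-\nu-D^2|\le4\eta_0(D+\sqrt\nu)+4\eta_0^2\le4\eta_0D+8\eta_0^2\rho .
\]
By \eqref{eq:root}, the estimate $\hat D_m=\sqrt{(Z^2-\nu)_+}$ has error at most $8\eta_0\sqrt\rho=\eta$, as required.

In the second round collect a probe of mass $N$, and an observation $Y=x_0+e$ with intensity $N(1+p_{m_0}+\xi/\int\xi)$. Form the candidates
\[
z_m=P_m\big(\one_{A_m}Y+\one_{B_m}P_{m_0}Y\big).
\]
Return the one whose distance to $x_0$, as estimated by the probe, is smallest. Then $\|\hat x-x_0\|\le\min_m\|z_m-x_0\|+2\eta_0$, so it suffices to exhibit one good candidate. By \eqref{eq:norm} and \eqref{eq:cov}, $\|P_{m_0}e\|^2\le C(V+L)/N$.

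Suppose first that $b>L\sqrt d/N$. Then $b_{m_0}\le Cb$ by \eqref{eq:mallows}. The set $B_{m_0}$ is empty, so $z_{m_0}=P_{m_0}Y$ and $\|z_{m_0}-x_0\|^2\le Cb+C(V+L)/N$.

Suppose now that $b\le L\sqrt d/N$. By \eqref{eq:mallows} and \eqref{eq:kr}, $\|v\|^2\le CL\kappa\rho/N\le W\theta^2$ for $C_2$ large. Lemma \ref{lem:double} gives $\int\xi\le CL\kappa$ and $\|\one_{B_m}v\|\le3\eta$ for all $m$. Since $\xi\ge p_m$ on $A_m$, \eqref{eq:norm} and \eqref{eq:cov} give
\[
\|P_m\one_{A_m}e\|^2\le\frac CN\Big(V\int\xi+L\Big)\le\frac{CL\rho}N .
\]
Finally,
\[
z_m-x_m=P_m\one_{A_m}e+P_m\one_{B_m}(P_{m_0}e-v).
\]
Thus $\|z_m-x_0\|^2\le b_m+CL^4\rho/N$ for every $m$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}(b)]
Let $\mu$ be uniform, and write $|\cdot|_1$ and $|\cdot|_2$ for the unnormalized norms on $\mathbb R^n$. Put $\vartheta_i=\sqrt{N/n}\,x_0(t_i)$ and rescale $\hat x$ in the same way, so that $\|\hat x-x_0\|^2=|\hat\vartheta-\vartheta|_2^2/N$. Taking $N_i$ labels at $t_i$ measures $\vartheta_i$ with precision (inverse variance) $a_i=nN_i/N$. The budget says that $\sum_ia_i\le n$.

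In each case we put a prior on $\bigcup_mS_m$ and show that the error is large with probability greater than $1/2$. We may then fix the random seed of the procedure. We use the following observation three times.

\begin{itemize}
\item[$(*)$] Suppose that $\vartheta$ is a known vector plus independent $\mathcal N(0,1/\pi)$ variables on a set $I$ of coordinates, where $\pi>0$. On the event that $\sum_{i\in I}(\pi+a_i)\le A|I|$, the posterior probability that $|\hat\vartheta-\vartheta|_2^2\ge|I|/(400A)$ is at least $0.9$.
\end{itemize}
Indeed, whatever the sampling rule, the coordinates in $I$ are independent Gaussians under the posterior, with variances $1/(\pi+a_i)$. At least $k=\lceil|I|/2\rceil$ of these variances are at least $1/(2A)$. By Anderson's inequality, $2A|\hat\vartheta-\vartheta|_2^2$ stochastically dominates a $\chi^2_k$ variable, and $\mathbb P(\chi_k^2\ge k/100)\ge0.9$ for all $k\ge1$.

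\emph{Any number of rounds.} Take $n=V$ and the single model $\mathbb R^n$. Apply $(*)$ to all the coordinates, with $\pi=1$ and $A=2$. This gives error at least $cV/N$.

\emph{One round.} Take $M=\lceil d/V\rceil$ disjoint blocks of $d$ points, with the models of Example \ref{ex:window}. Then $V_m=d/M\le V$. Choose a block uniformly and give it standard Gaussian coordinates. The allocation is fixed in advance, so with probability at least $0.9$ this block receives total precision at most $10d$. Reveal the block and apply $(*)$ with $\pi=1$ and $A=11$. The error is at least $cd/N$ with probability at least $0.81$.

\emph{Two rounds: the models.} Let $\ell=\log(ed)$ and
\[
\kappa=\Big\lfloor c_1\Big(\frac d{V^2\ell}\Big)^{1/4}\Big\rfloor,
\]
where $c_1\le1/2$ is a small constant chosen below. If $\kappa\le1$, then $\rho_2/\ell^{1/4}\le CV$ and the bound for any number of rounds suffices. So let $\kappa\ge2$. It is then enough to prove the lower bound $c\kappa V/N$. Set $r=\lfloor d/(2\kappa)\rfloor$ and $G=\lceil4r/V\rceil$. Then
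\begin{equation}\label{eq:par}
r\ge\frac d{4\kappa}\ge\frac{\kappa^3V^2\ell}{4c_1^4}\ge\kappa V,\qquad\kappa\le G\le\frac{5r}V .
\end{equation}
The design consists of $G$ groups, each divided into $\kappa$ blocks $I_1,\dots,I_\kappa$ of $\kappa r$ points. A group has $n_1=\kappa^2r$ points, and $n=Gn_1\le Cd^2$.

The theorem of \citet{Kashin} and \citet{GG} states that for all integers $1\le r<n_1$ there is a subspace $U\subset\mathbb R^{n_1}$ of dimension at most $r$ such that
\begin{equation}\label{eq:kashin}
|x|_2^2\le C_0\frac{\log(en_1/r)}r\,|x|_1^2\qquad\text{for all }x\perp U,
\end{equation}
where $C_0\ge1$ is an absolute constant. Here $\log(en_1/r)=\log(e\kappa^2)\le\ell$.

For each group and each of its blocks $I_j$, take as a model the functions that vanish outside the group and whose restriction to it lies in $U+\mathbb R^{I_j}$. There are $G\kappa\le Cd$ models, of dimension at most $r+\kappa r\le d$. Each is the orthogonal sum of $\mathbb R^{I_j}$ and a space of dimension at most $r$ supported on the rest of the group. The block has measure $1/(G\kappa)$ and the group has measure $1/G$. The Cauchy--Schwarz inequality on each of the two parts gives
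\[
\int\sqrt{k_m}\le\sqrt{\frac{\kappa r}{G\kappa}}+\sqrt{\frac rG}\le\sqrt V .
\]
So the collection is of type $(d,V)$.

For the prior, choose a group and one of its blocks $I_j$ uniformly. On that group let $\vartheta=\zeta+\zeta'$, with independent terms. Here $\zeta\sim\mathcal N(0,P_U)$, where $P_U$ is the projector on $U$, and $\zeta'$ is supported on $I_j$ with independent $\mathcal N(0,1/G)$ coordinates. We show that $\zeta$ hides the index $j$ during the first round.

\emph{Two rounds: the first round.} Give the procedure, free of charge, one more observation of precision $1$ of each coordinate. The first-round precisions $a_i'$ are then fixed, with $a_i'\ge1$ and $\sum_ia_i'\le2n$. With probability at least $0.9$, the chosen group receives total precision at most $20n_1$. Condition on such a group.

Given $j$, the vector of precision weighted averages on the group has law
\[
\mathbb P_j=\mathcal N(0,\Sigma+G^{-1}\Pi_j),\qquad\Sigma=\operatorname{diag}(1/a_i')+P_U,
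\]
where $\Pi_j$ is the coordinate projector on $I_j$. The remaining first-round data are the deviations from these averages and the observations outside the group. They are independent of the averages and of $j$. Let $\mathbb P_0=\mathcal N(0,\Sigma)$.

For $x\in\mathbb R^{n_1}$, the Cauchy--Schwarz inequality gives
\[
x^t\Sigma x\ge\frac{|x|_1^2}{20n_1}+|P_Ux|_2^2 .
\]
Applying \eqref{eq:kashin} to $x-P_Ux$ gives
\[
|x|_2\le|P_Ux|_2+\sqrt{C_0\ell/r}\,\big(|x|_1+\sqrt{n_1}\,|P_Ux|_2\big).
\]
Since $n_1=\kappa^2r$, the two inequalities together yield
\[
|x|_2^2\le\frac{2C_0\ell}r|x|_1^2+8C_0\ell\kappa^2|P_Ux|_2^2\le40C_0\ell\kappa^2\,x^t\Sigma x .
\]
Thus $\|\Sigma^{-1}\|\le40C_0\ell\kappa^2$. Also $\tr\Sigma^{-1}\le20n_1$, because $\Sigma\succeq\operatorname{diag}(1/a_i')$. Hence $\tr\Sigma^{-2}\le800C_0\ell\kappa^4r$.

The Kullback--Leibler divergence of $\mathbb P_j$ from $\mathbb P_0$ is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le\frac14\sum_i\lambda_i^2$, where the $\lambda_i\ge0$ are the eigenvalues of $G^{-1}\Pi_j\Sigma^{-1}\Pi_j$. The blocks are disjoint, so $\sum_j\tr(\Pi_j\Sigma^{-1}\Pi_j)^2\le\tr\Sigma^{-2}$. Using $G\ge4r/V$ and \eqref{eq:par}, we obtain
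\[
\frac1\kappa\sum_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\frac{200C_0\ell\kappa^3r}{G^2}\le\frac{13C_0\ell\kappa^3V^2}r\le52C_0c_1^4 .
\]
By the inequalities of Pinsker and Jensen, we can fix $c_1$ so that the total variation distance between $\mathbb P_j$ and $\mathbb P_0$, averaged over $j$, is at most $1/20$.

\emph{Two rounds: the second round.} Call a block \emph{rich} if it receives total precision greater than $20n/\kappa$ in the second round. This is decided by the first-round data, and at most $\kappa/20$ blocks are rich. Therefore
\[
\frac1\kappa\sum_j\mathbb P_j(I_j\text{ is rich})\le\frac1\kappa\sum_j\mathbb P_0(I_j\text{ is rich})+\frac1{20}\le\frac1{10}.
\]
If the chosen block is not rich, the total precisions $a_i$ from both rounds, including the free observations, satisfy
\[
\sum_{i\in I_j}(G+a_i)\le G\kappa r+20n_1+\frac{20n}\kappa=(21G+20\kappa)|I_j|\le41G\,|I_j| .
\]
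Reveal the group, the block and $\zeta$, and apply $(*)$ with $\pi=G$ and $A=41G$. With probability at least $0.9^3>1/2$,
\[
|\hat\vartheta-\vartheta|_2^2\ge\frac{c\kappa r}G\ge c\kappa V,
\]
where the last step uses \eqref{eq:par}. This completes the proof.
\end{proof}

\end{document}
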